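\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Exponential moments of smooth additive functionals over pairs of particles in the circular $\beta$-ensemble: absence of phase transitions of the first and of the second order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Place $N$ particles on a circle of length $N$ according to the circular $\beta$-ensemble, $\beta>0$, and let $\bS_v$ be the sum of $v(x-y)$ over pairs of particles, where $v$ is real, even, smooth and compactly supported. We prove that $\log\E\exp\bS_v=N\cF(\beta,v)+O((\log N)^{-A})$ for every $A$, and that $\cF$ is twice continuously differentiable in $\beta$ and in finitely many coupling constants. The function $v$ need not be small, repulsive or convex. Thus the log-gas with such an additional interaction has no phase transition of the first or of the second order. As a corollary, these additive functionals satisfy the central limit theorem and the large deviation principle for all $\beta>0$.
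\end{abstract}

\section{Introduction and the formulation of the main result}

Let $\mathcal V$ be the space of real even compactly supported $C^\infty$ functions on $\R$. We identify a configuration of $N$ particles on $\R/N\Z$ with an $N$-periodic set $X\subset\R$. For $v\in\mathcal V$ set
\[
\bS_v(X)=\sum_{x\in X\cap[0,N)}\ \sum_{y\in X,\ y>x}v(y-x).
\]
For $\beta>0$ let $\Prob_N^{v}$ be the probability measure with density proportional to
\begin{equation}\label{eq:gas}
\prod_{1\le i<j\le N}\Bigl|\sin\frac{\pi(x_i-x_j)}N\Bigr|^\beta\cdot\exp\bS_v .
\end{equation}
The measure $\Prob^0_N$ is the circular $\beta$-ensemble. We study the exponential moment
\[
f_N(v)=\log\E_{\Prob_N^0}\exp\bS_v .
\]

Bufetov~\cite{Buf} obtained sub-Poissonian bounds for exponential moments of pair functionals with a summable kernel under the sine-process and other determinantal processes. The reason is that a cluster of $n$ particles gains at most $O(n^2)$ from a bounded attraction, while its probability is $\exp(-cn^2\log n)$. For the same reason one expects \eqref{eq:gas} to be a well-behaved thermodynamic system for every $v$, even a purely attractive one. We ask whether this system has phase transitions.

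One-dimensional hard-core gases with short-range interaction have none, by the theorems of van Hove~\cite{vH} and Ruelle~\cite{Ru}. The logarithm, however, couples the displacements of the $i$-th and the $j$-th particle with strength $|i-j|^{-2}$. The Ising chain with this decay does have a phase transition~\cite{FS}.

For $v=0$, the Gibbs property of the limit process $\mathrm{Sine}_\beta$ is due to Dereudre, Hardy, Lebl\'e and Ma\"ida~\cite{DHLM}. Erbar, Huesmann and Lebl\'e~\cite{EHL} used displacement convexity to show that the free energy of Lebl\'e and Serfaty~\cite{LS} has a unique minimizer. Assiotis~\cite{Ass} proved uniqueness of the stationary Gibbs state of finite energy; see also Chabredier and Lebl\'e~\cite{CL}. Such uniqueness statements correspond to the existence of the first derivative of $\lim f_N/N$ at the point $v=0$. For general $v$ convexity is lost, and uniqueness by itself would not exclude a critical point. G\"otze and Venker~\cite{GV,Ven} treat additional pair interactions on the macroscopic scale, which leave the local statistics unchanged.

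We now state the result. Call a subset of $\mathcal V$ \emph{bounded} if its elements are supported in a common interval $[-r_0,r_0]$ and their derivatives of each order are uniformly bounded.

\begin{theorem}\label{thm:main}
There is a function $\cF\colon(0,\infty)\times\mathcal V\to\R$ with the following properties.
\begin{enumerate}
\item For every $A>0$, as $N\to\infty$,
\begin{equation}\label{eq:main}
\E_{\Prob_N^0}\exp\bS_v=\exp\Bigl(N\cF(\beta,v)+O\bigl((\log N)^{-A}\bigr)\Bigr),
\end{equation}
uniformly for $\beta$ in compact subsets of $(0,\infty)$ and $v$ in bounded subsets of $\mathcal V$.
\item For any $v_1,\dots,v_d\in\mathcal V$ the function $\cF(\beta,\lambda_1v_1+\dots+\lambda_dv_d)$ is of class $C^2$ on $(0,\infty)\times\R^d$.
\end{enumerate}
\end{theorem}

Thus the energy and the specific heat per particle of the gas \eqref{eq:gas} are finite and continuous at all temperatures and couplings. Formula \eqref{eq:main} is an analogue of the strong Szeg\H o theorem for pair functionals, with constant term zero.

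\begin{corollary}\label{cor:main}
Let $\beta>0$, let $v,w\in\mathcal V$, $w\ne0$, and put $\phi(\lambda)=\cF(\beta,v+\lambda w)-\cF(\beta,v)$. Under $\Prob_N^v$, the random variable $(\bS_w-N\phi'(0))/\sqrt N$ converges, with all moments, to the centered Gaussian law of variance $\phi''(0)>0$. Moreover, $\bS_w/N$ satisfies the large deviation principle with speed $N$ and rate function $\sup_\lambda(\lambda x-\phi(\lambda))$.
\end{corollary}

\begin{proof}
By \eqref{eq:main}, $\log\E\exp(\lambda\bS_w)=N\phi(\lambda)+o(1)$ locally uniformly in $\lambda$. Take $\lambda=t/\sqrt N$ for the first claim and apply the G\"artner--Ellis theorem for the second. Positivity of $\phi''(0)$ is checked at the end of Section~\ref{sec:end}.
\end{proof}

For $\beta=2$, $v=0$ the central limit theorem is due to Aguirre, Soshnikov and Sumpter~\cite{ASS}. We do not know an earlier proof for general $\beta$, even for $v=0$.

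Informally, the argument runs as follows. If the partition function were $\operatorname{tr}T^N$ for a transfer operator $T$, we would want to show that $\operatorname{tr}T^{2N}/(\operatorname{tr}T^N)^2\to1$. So we compare one circle with $2N$ particles with two circles with $N$ particles each. We choose coordinates in which the inverse-square part of the energy becomes a \emph{product} Gaussian weight. In these coordinates two circles can be cut and reglued crosswise, and the cost of doing so stays bounded as $N\to\infty$. Now allow regluing at many distant places. The decisions are almost independent, so their parity is almost uniform, and the parity tells whether there is one circle or two. This gives $f_{2N}-2f_N\to0$. That estimate improves the concentration of pair functionals, and a second pass yields a rate sufficient for two derivatives.

Section~\ref{sec:rig} contains a priori estimates. The coordinates are introduced in Section~\ref{sec:cells}. One cut is studied in Section~\ref{sec:cut} and many cuts in Section~\ref{sec:many}. The proof is concluded in Section~\ref{sec:end}.

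\paragraph{Conventions.} We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable, $1\le p<\infty$. Constants in $\lesssim$ and $O(\cdot)$ may depend on $p$ and on the sets over which $\beta,v,w$ range. They do not depend on $N$ or on the integers $m,K$ introduced below. Exponents denoted by $C$ are absolute; in particular they do not depend on $p$. The number $\eps>0$ is an absolute constant so small that every exponent written $C\eps$ is less than $1/10$. We always assume $N>2r_0$, and in $L^p$ estimates we assume $m\ge m_0(p)$.

\section{Beginning of the proof of Theorem~\ref{thm:main}: rigidity}\label{sec:rig}

Label the particles $x_k$, $k\in\Z$, in increasing order, with $x_0$ chosen uniformly among the $N$ particles of a period. Put $y_k=x_{k+1}-x_k$ and $u_k=x_k-k$. The sequence of gaps $y_k$ is stationary.

\begin{proposition}\label{prop:rig}
Under $\Prob_N^v$ we have $\|u_k-u_0\|_p\lesssim\log(2+|k|)$ and $\|\log y_0\|_p\lesssim1$. For $m_0(p)\le m<N$ we have $\|m/(x_m-x_0)\|_p\lesssim1$.
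\end{proposition}

The proof combines two known devices: averaging over the position of one particle, as in Thoma~\cite{Th}, and the loop equation, as in Bourgade, Mody and Pain~\cite{BMP}.

\begin{proof}
Let $P_R(t)=R/(\pi(R^2+t^2))$, and let $g$ be the $N$-periodization of $\frac12\log(1+R^2/t^2)$. Convolution with $P_R$ increases $\log|\sin(\pi t/N)|$ by $g(t)-\pi R/N$. Fix $R\ge1$ so large that $|v|+|P_R*v|\le\frac\beta4\log(1+R^2/t^2)$. By Jensen's inequality, the conditional density $\rho$ of one particle given the others satisfies
\[
P_R*\rho(x)\ge\rho(x)\exp\Bigl(\frac\beta2\sum_jg(x-x_j)-\beta\pi R\Bigr).
\]
Integrating over the circle we get
\begin{equation}\label{eq:iso}
\E\exp\Bigl(\frac\beta2\sum_{0<j<N}g(x_j-x_0)\Bigr)\le e^{\beta\pi R}.
\end{equation}
Hence the number of particles in a unit interval has bounded moments of all orders, and $\E(x_k-x_0)^{-\beta k/2}\lesssim1$ for $0<k<N$.

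Let $h=\operatorname{Im}z\in[1,N]$, $\varphi(x)=\frac\pi N\cot\frac{\pi(x-z)}N$, $G(z)=\sum_{i=1}^N\varphi(x_i)$, and $\partial_\varphi=\sum\varphi(x_i)\,\partial/\partial x_i$. Put $Q=G^2+\pi^2$. Integration by parts and the addition formula for the cotangent give
\[
\frac\beta2\,\E[QF]=\E[\partial_\varphi F]+\E\Bigl[F\Bigl(\bigl(1-\tfrac\beta2\bigr)\sum\varphi'(x_i)+\partial_\varphi\bS_v\Bigr)\Bigr].
\]
We have $|\varphi|\lesssim1/h$ and $|\varphi'(x)|\le\sum_n|x-z+nN|^{-2}$. So the factor multiplying $F$ on the right is $O(1/h)$, and $\partial_\varphi G$, $\partial_\varphi\bar G$ are $O(1/h^2)$, in every $L^p$. Taking $F=\bar Q|Q|^{p-2}$ with $p$ even, we find
\[
\|Q\|_p^2\lesssim\|Q\|_p/h+(1+\|Q\|_p^{1/2})/h^2 ,
\]
whence $\|Q\|_p\lesssim1/h$. Since $\operatorname{Im}G>0$, it follows that $\|G(z)-i\pi\|_p\lesssim1/h$.

Let $1\le l\le N$. The number of particles in $[0,l]$ differs from $\frac1\pi\operatorname{Im}\int_0^lG(t+i)\,dt$ by $O(\log2l)$ in $L^p$. Moving the contour up to height $l$, we see that this number is $l+O(\log2l)$ in $L^p$. The same holds for $[x_0,x_0+l]$, because $\E F(X-x_0)=\E\sum_{x\in X\cap[0,1)}F(X-x)$. Inverting the counting function gives the first claim, and the second follows using \eqref{eq:iso}. For the third, the event $x_m-x_0<m/2$ has probability less than any power of $m$. On this event use $x_m\ge x_k$ with $k=\lceil4p/\beta\rceil$ and the Cauchy--Schwarz inequality.
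\end{proof}

\begin{remark*}
For the function $\lambda v$, $\lambda>0$, one can take $R=e^{c(1+\lambda)}$. Then \eqref{eq:iso} bounds $\frac d{d\lambda}f_N(\lambda v)$ by $O(NR)$. This gives $f_N(\lambda v)\le c'N(e^{c\lambda}-1)$, an extensive form of the sub-Poissonian estimate of~\cite{Buf}.
\end{remark*}

\section{Cells and Gaussian coordinates}\label{sec:cells}

For $d\ge1$ and $t>-d$ put
\[
V_d(t)=\beta\Bigl(\frac td-\log\Bigl(1+\frac td\Bigr)\Bigr)-v(d+t),\qquad H=\sum_{i\bmod N}\ \sum_{j>i}V_{j-i}(u_j-u_i).
\]
Since $\sum_{i\bmod N}(u_{i+d}-u_i)=0$, Euler's product for the sine shows that the gaps have density proportional to $e^{-H}$ on the simplex $\sum y_k=N$.

\subsection*{The coordinates}

Fix a large integer $m$ and divide the labels periodically into consecutive \emph{cells}, $M\ge10$ per period. A cell $a$ has $n_a=4m$ particles, except for at most two \emph{long} cells per period with $4m<n_a<8m$. The gap $y_k$ belongs to the cell of the particle $k$. The cyclically ordered set of $M$ cells is called a \emph{ring}.

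Let $Y_a$ be the sum of the gaps of $a$. Let $Y_a'$ and $Y_a''$, the \emph{flexible lengths}, be the sums of its first $m$ and of its last $m$ gaps. Dividing these gaps by $Y_a'$ and by $Y_a''$ we obtain two \emph{shapes}. Let $\bar u_a$ and $\mathrm{var}_a$ be the mean and the variance of $u_k$ over the cell, and let $\mu_a$ be $\bar u_a$ minus the value of $u$ at the first particle. The \emph{internal state} $\iota_a$ consists of the two shapes, the middle gaps, and $\mu_a$.

For fixed shapes and middle gaps, $(Y_a,\mu_a)$ is an affine function of $(Y_a',Y_a'')$ with matrix $\left(\begin{smallmatrix}1&1\\t'&t''\end{smallmatrix}\right)$, where $t'\in[\frac34,1]$ and $t''\in[0,\frac14]$ depend only on the shapes. So, for fixed $\iota_a$, the gaps are affine functions of $Y_a$, and $Y_a',Y_a''$ have slopes at most $2$ in absolute value. Lebesgue measure on the gaps of the cell takes the form $(Y_a'Y_a'')^{m-1}dY_a\,\nu_a(d\iota_a)$. We replace $Y_a$ by
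\begin{equation}\label{eq:eta}
\eta_a=\bar u_{a+1}-\bar u_a=Y_a-n_a+\mu_{a+1}-\mu_a .
\end{equation}
The remaining constraints are $\sum\eta_a=0$ and positivity of the flexible lengths.

Let $(L\bar u)_a=\beta\sum_{D\ne0}(\bar u_a-\bar u_{a+D})/D^2$. Its symbol is $\hat L(\theta)=\beta\theta(2\pi-\theta)/2$, $0\le\theta\le2\pi$. Define the real sequence $\kappa$ by $\hat\kappa(\theta)=\sum\kappa_ke^{ik\theta}=(e^{i\theta}-1)\hat L(\theta)^{-1/2}$. The only singularity of $\hat\kappa$ is of square root type, so
\begin{equation}\label{eq:kappa}
\sum\kappa_k=0,\qquad|\nabla^j\kappa_k|\lesssim(1+|k|)^{-3/2-j},\quad j=0,1,2,
\end{equation}
where $\nabla$ is the difference operator. The kernel of $L^{1/2}$ has the same properties. Put $\omega_a=(L^{1/2}\bar u)_a+\zeta$, where $\zeta$ is an independent centered Gaussian variable of variance $1/M$. Then
\[
\eta_a=(\kappa*\omega)_a:=\sum_{k\in\Z}\kappa_k\omega_{a+k}.
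\]

A \emph{path} $(a,D)$, where $a$ is a cell of the ring and $D\ge0$, is the sequence $a,a+1,\dots,a+D$. Set
\begin{align*}
\Phi_{a,D}&=\sum_{i\in a,\ j\in a+D}\Bigl(V_{j-i}(u_j-u_i)-\frac{\beta(u_j-u_i)^2}{2n_an_{a+D}D^2}\Bigr),\qquad D\ge1,\\
\Phi_{a,0}&=\sum_{i,j\in a,\ i<j}V_{j-i}(u_j-u_i)+\frac{\beta\pi^2}6\mathrm{var}_a-(m-1)\log(Y_a'Y_a''),
\end{align*}
and $U=\sum_{a,D}\Phi_{a,D}$. We put $U=+\infty$ if some flexible length is not positive. The term subtracted in $\Phi_{a,D}$ equals
\begin{equation}\label{eq:quad}
\frac\beta{2D^2}\bigl((\bar u_{a+D}-\bar u_a)^2+\mathrm{var}_a+\mathrm{var}_{a+D}\bigr).
\end{equation}
Therefore $\tilde H:=H-(m-1)\sum\log(Y_a'Y_a'')=\frac12\langle\bar u,L\bar u\rangle+U$, and the law of $(\omega,\iota)$ is
\begin{equation}\label{eq:law}
\cZ^{-1}e^{-U}\prod_ae^{-\omega_a^2/2}\,d\omega_a\,\nu_a(d\iota_a).
\end{equation}
Here $\cZ$ is $e^{f_N(v)}$ times a constant independent of $v$.

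\subsection*{Estimates for the potential $U$}

We regard $\Phi_{a,D}$ as a function of $(\eta,\iota)$ by writing $\bar u_{a+D}-\bar u_a$ as a sum of consecutive $\eta_b$ with complete turns around the ring omitted. It depends only on the $\eta_b$ with $b$ on the path. Put $\partial_b=\partial/\partial\eta_b$ and $\tau_b=\partial_bU$.

For $\xi\ge1$, call a path \emph{$\xi$-tame} if all the quantities $|u_i-u_j|$, $|\log y_k|$, $1/Y_b'$, $1/Y_b''$ on it are at most $\xi$. By Proposition~\ref{prop:rig}, the least such $\xi$ satisfies $\|\xi\|_p\lesssim(m(1+D))^\eps$. Let $\varrho_{a,D}=(1+D)^{-2}$ if an end cell of the path is long. Otherwise let $\varrho_{a,D}=(1+l)(1+D)^{-3}$, where $l$ is the number of visits to long cells. For every $b$ and $D$,
\begin{equation}\label{eq:rho}
\sum_{a:\ (a,D)\ni b}\varrho_{a,D}\lesssim(1+D)^{-2}.
\end{equation}

\begin{lemma}\label{lem:tame}
On a $\xi$-tame path, $\Phi_{a,D}$ and its first and second derivatives in $\eta$ are $O((m\xi)^C\varrho_{a,D})$. The same holds for $\sum w(x_j-x_i)$, $w\in\mathcal V$, summed over the same pairs $i,j$.
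\end{lemma}

\begin{proof}
Each $t=u_j-u_i$ is affine in $\eta$ with bounded slopes, and $|\partial_b\log y_k|\le2\xi$. This settles the case $D\le1$. For $D\ge2$ and $d=j-i$ we have $|t|\le\xi$ and $d+t\ge1/\xi$. Hence $V_d(t)-\beta t^2/(2d^2)$ and $w(d+t)$, with two derivatives, are $O(\xi^Cd^{-3})$: use Taylor's formula if $d>2\xi+2r_0$, and trivial bounds otherwise. Finally, $|d^{-2}-(n_an_{a+D}D^2)^{-1}|\lesssim\varrho_{a,D}$.
\end{proof}

Together with \eqref{eq:rho} this gives
\begin{equation}\label{eq:tau}
\|\tau_b\|_p\lesssim m^C,\qquad\|\partial_{b'}\tau_b\|_p\lesssim m^C(1+\operatorname{dist}(b,b'))^{-3/4}.
\end{equation}
The density \eqref{eq:law} vanishes to order $m-1$ where a flexible length vanishes. So for a deterministic vector $g$, with $\partial_g=\sum g_a\,\partial/\partial\omega_a$, we can integrate by parts:
\begin{equation}\label{eq:ibp}
\E[F\langle g,\omega\rangle]=\E[\partial_gF]-\E[F\langle\kappa*g,\tau\rangle].
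\end{equation}
For any arc $J$ of the ring we have
\begin{equation}\label{eq:omega}
\Bigl\|\sum_J\omega_a\Bigr\|_p\lesssim|J|^{1/2}\log(2m|J|),\qquad\Bigl\|\sum_J\omega_a\Bigr\|_2\lesssim m^C|J|^{1/2}.
\end{equation}
Indeed, view $J$ as an interval of $\Z$. By \eqref{eq:kappa}, at distance $r$ from its ends both $L^{1/2}1_J$ and $\kappa*1_J$ are $O(\min(r^{-1/2},|J|r^{-3/2}))$. The first bound now follows from Proposition~\ref{prop:rig}. The second follows from \eqref{eq:ibp} with $g=1_J$, $F=\langle g,\omega\rangle$.

Next we compare $\tau$ with a pair functional, the virial. Write
\[
\bS_w[n]=\sum_{0\le i<j<n}w(x_j-x_i),\qquad\Sigma_N(n,w)=\max_{k\le\min(n,N)}\bigl(\Var\bS_w[k]\bigr)^{1/2},
\]
and let $\bS_w(J)$ be the sum over pairs of particles within an arc $J$. Up to $O(1)$ in $L^p$, $\bS_w[n]$ is a sum of $n$ terms of the stationary sequence $\sum_{j>i}w(x_j-x_i)$.

\begin{lemma}\label{lem:virial}
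Let $\tilde v(t)=tv'(t)$. There is a number $\bar\tau=O(m^C)$, depending only on $\beta,v,N,m$, such that for every arc $J$
\[
\Bigl\|\sum_{b\in J}(\tau_b-\bar\tau)\Bigr\|_2\lesssim m^C\bigl(|J|^{3/4}+\Sigma_N(8m|J|,\tilde v)\bigr).
\]
\end{lemma}

\begin{proof}
Splitting $J$, we may assume that it has $n\le M/2$ cells, none of them long. Let $e$ be its last cell, and let $\mathcal D=\sum y_k\,\partial/\partial y_k$, summed over the gaps of $J$. Consider the vector field
\[
W=\mathcal D-4m\sum_{b\in J}\partial_b-\Bigl(\sum_{b\in J}(Y_b-4m)\Bigr)\partial_e .
\]
It preserves the shapes and the total length of $J$, so it moves only the particles of $J$. If $J$ together with the next cell is $\xi$-tame, their velocities and the rates $W\log y_k$ are $O((m\xi)^C)$. In the flexible lengths and the middle gaps, $W$ is affine with divergence $(2m+2)n-1$, and
\begin{equation}\label{eq:W}
\E[WF]=\E[F(W\tilde H-\operatorname{div}W)].
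\end{equation}

We compute $W\tilde H$ path by path. Call a quantity negligible if it is $O(m^Cn^{3/4})$ in $L^2$. Only paths with an end cell in $J$ contribute, each at most $m^C(n+D)^{C\eps}(1+D)^{-2}$ in $L^2$. So the paths with $D>\sqrt n$, and those not contained in $J\setminus\{e\}$, are negligible in total. On the remaining paths $W=\mathcal D-4m\sum\partial_b$.

We have $\mathcal DV_d=\beta(u_j-u_i)/d-\tilde v(x_j-x_i)$. For each $d\le4m\lfloor\sqrt n\rfloor$ the first terms telescope in $i$; for each of the $O(m)$ larger values of $d$ we bound them termwise. Their sum is negligible. The Jacobian term contributes a constant per cell.

Applied to the terms $\Phi_{a,D}$, the field $\sum\partial_b$ gives $T=\sum_J\tau_b$ up to a negligible error, by Lemma~\ref{lem:tame} and \eqref{eq:rho}. Applied to the first part of \eqref{eq:quad}, it gives $\beta(\bar u_{a+D}-\bar u_a)/D$, which telescopes in $a$. The terms with $\mathrm{var}_a$ cancel, apart from the tail $D>\sqrt n$ and boundary terms, both negligible. Thus, with a constant $c_m=O(m)$,
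\[
W\tilde H-\operatorname{div}W=-4mT-\bS_{\tilde v}(J)+c_mn+\text{negligible}.
\]
Taking $F=1$ in \eqref{eq:W} and using stationarity, we get $\E T=n\bar\tau+O(m^Cn^{3/4})$. Since $W$ preserves the shapes, it does not change the slopes $\partial_b(u_j-u_i)$, and the proof of Lemma~\ref{lem:tame} gives $\E|W\tau_b|\lesssim m^Cn^{C\eps}$. Taking $F=T-\E T$, we obtain
\[
\Var T\lesssim m^Cn^{1+C\eps}+(\Var T)^{1/2}\bigl(\Sigma_N(4mn,\tilde v)+m^Cn^{3/4}\bigr).\qedhere
\]
\end{proof}

\section{Cutting and regluing}\label{sec:cut}

The product measure in \eqref{eq:law} does not depend on the order of the cells. A \emph{wiring} is a permutation $s$ of a finite set of cells; $s(a)$ is the successor of $a$, and the cycles are the rings. Given $(\omega,\iota)$ and $s$, put $\eta^s_a=\sum\kappa_k\omega_{s^ka}$, and let $U^s$ be the sum of the potentials of the rings. Formula \eqref{eq:law} with $U^s$ defines a measure $\Prob^s$ with normalizing constant $\cZ^s$. Under $\Prob^s$ the rings are independent gases \eqref{eq:gas}.

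Let $s'$ be obtained from $s$ by exchanging the successors of two cells $c_1,c_2$, so that one ring is split into two, or two rings are merged into one. There are no other rings. Let $r(a)$ be $1$ plus the distance from $a$ to $\{c_1,c_2\}$; it is the same in both wirings. Unless stated otherwise, quantities and norms refer to $s$. Put
\[
\Delta=\eta^{s'}-\eta^s,\qquad\Lambda=\sum_a\tau_a\Delta_a .
\]
Note that $\sum\Delta_a=0$. With $r=r(a)$ we have
\begin{equation}\label{eq:Delta}
\|\Delta_a\|_p\lesssim\frac{\log(2mr)}r,\qquad\|\Delta_{s(a)}-\Delta_a\|_p\lesssim\frac{\log(2mr)}{r^2}.
\end{equation}
Indeed, the orbits of $a$ under $s$ and $s'$ agree for $|k|<r-1$. Any $k$ consecutive elements of either orbit form $O(1+k/r)$ arcs of $s$. By \eqref{eq:omega}, the sum of $\omega$ over them is $O((\sqrt k+k/\sqrt r)\log(2mk))$ in $L^p$. Summation by parts and \eqref{eq:kappa} give \eqref{eq:Delta}.

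Let $\Xi\ge1$ be the least number such that every path $(a,D)$ is $\Xi(r(a)+D)^\eps$-tame, and for all $a$
\[
|\Delta_a|\le\Xi\,r(a)^{\eps-1},\qquad\min(Y_a',Y_a'')\ge\frac m{\Xi\,r(a)^\eps}.
\]
Summing high moments over cells and paths, we get $\|\Xi\|_p\lesssim m^\eps$. Hence the event $\mathcal G=\{\Xi\le m^{1/3}\}$ has probability $1-O(m^{-p})$.

\begin{lemma}\label{lem:cost}
Let $\xi\ge\Xi$. Let $\eta'$ have zero sum on each ring of $s'$, and let $|\eta'_a-\eta^s_a|\le\xi r(a)^{\eps-1}$. Suppose that the flexible lengths defined by $(s',\eta',\iota)$ are within a factor $2$ of the original ones. Then
\[
U^{s'}(\eta',\iota)-U^s(\eta^s,\iota)=\langle\tau,\eta'-\eta^s\rangle+O((m\xi)^C).
\]
\end{lemma}

\begin{proof}
In the new configuration every path is $O(\xi(r(a)+D)^\eps)$-tame. By Lemma~\ref{lem:tame} and \eqref{eq:rho}, the paths containing $c_1$ or $c_2$ contribute $O((m\xi)^C)$ to each of the three terms. The other paths are common to both wirings. For them we use Taylor's formula; tameness persists along the segment from $\eta^s$ to $\eta'$ because the gaps are affine. By \eqref{eq:rho}, the total remainder is at most a constant times
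\[
(m\xi)^C\sum_{b,b'}r(b)^{-0.9}\,r(b')^{-0.9}\,(1+\operatorname{dist}(b,b'))^{-0.9}\lesssim(m\xi)^C.\qedhere
\]
\end{proof}

By \eqref{eq:eta}, regluing changes $Y_a$ by $O(\Xi r(a)^{\eps-1})$. So for large $m$ the lemma applies on $\mathcal G$ with $\eta'=\eta^{s'}$:
\begin{equation}\label{eq:cost}
U^{s'}-U^s=\Lambda+O(m^C)\quad\text{on }\mathcal G.
\end{equation}
Similarly, let $J$ be an arc of both wirings that begins or ends at the cut. By Lemma~\ref{lem:tame},
\begin{equation}\label{eq:obs}
\text{on $\mathcal G$, regluing changes $\bS_w(J)$ by }O(m^C|J|^{1/2}).
\end{equation}
If $J$ becomes a whole ring, the pairs across its junction add only $O(m^C)$.

Let $N$ be the total number of particles. By \eqref{eq:tau} and \eqref{eq:Delta}, $\|\Lambda\|_p\lesssim m^C\log^2N$. Since $\cZ^{s'}/\cZ^s\ge\E\exp(U^s-U^{s'})$, and the roles of $s,s'$ are symmetric, we obtain the crude bound
\begin{equation}\label{eq:crude}
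|\log(\cZ^{s'}/\cZ^s)|\lesssim m^C\log^2N .
\end{equation}

We now remove the logarithms in a symmetric situation. A \emph{ladder} consists of two identical rings, with $N$ particles and $M$ cells each. The copy of a cell $a$ is denoted by $a^*$, and $\{a,a^*\}$ is a \emph{rung}. Exchanging the successors on a rung turns the two rings into one ring with $2N$ particles, and conversely. That a bounded \emph{expected} cost can replace a bounded cost is an idea going back to \cite{BLP,FP}.

\begin{proposition}\label{prop:tight}
Consider a ladder without long cells, with $M\ge M_0(m)$. For the regluing at a rung, in either direction, $\E|\Lambda|\lesssim m^C$ and $|\log(\cZ^{s'}/\cZ^s)|\lesssim m^C$.
\end{proposition}

\begin{proof}
\emph{The mean of $\Lambda$.} Let $\chi(a,k)=1$ if the walk of $k$ steps from $a$ passes the cut an odd number of times, and $\chi(a,k)=0$ otherwise. Then
\begin{equation}\label{eq:chi}
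\Delta_a=\sum_k\kappa_k\,\chi(a,k)\,(\omega_{s^ka^*}-\omega_{s^ka}).
\end{equation}
We have $\sum_a\chi(a,k)=2\operatorname{dist}(k,2M\Z)$. The measure $\Prob^s$ is invariant under $s$ and under $a\mapsto a^*$. Hence, for any fixed cell $o$,
\[
\E\Lambda=\E[\tau_o\langle g,\omega\rangle],\qquad g=\sum_k\alpha_k(1_{s^ko^*}-1_{s^ko}),\qquad\alpha_k=2\kappa_k\operatorname{dist}(k,2M\Z).
\]
Since $|\alpha_k|\lesssim(1+|k|)^{-1/2}$ and $|\nabla\alpha_k|\lesssim(1+|k|)^{-3/2}$, we have $|\hat\alpha(\theta)|\lesssim|\theta|^{-1/2}$ for $|\theta|\le\pi$. On the other hand $|\hat\kappa(\theta)|\lesssim|\theta|^{1/2}$. So the Fourier transform of $\kappa*g$ on each ring is bounded uniformly in $M$. By Plancherel's theorem and \eqref{eq:tau}, $\E|\partial_g\tau_o|\lesssim m^C$. By stationarity, $\|\langle\kappa*g,\tau\rangle\|_2\lesssim\|\tau_o\|_2$. Now \eqref{eq:ibp} gives $|\E\Lambda|\lesssim m^C$.

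\emph{The lower tail of $\Lambda$.} Let $1\le\xi\le\xi_*:=M^{1/3}/(2m)$. We claim that
\begin{equation}\label{eq:repair}
\E[e^{-\Lambda};\ \Xi\le\xi]\le e^{O((m\xi)^C)}\cZ^{s'}/\cZ^s .
\end{equation}
Regluing may make some flexible lengths negative, so we repair the configuration. Let $R=\lceil(m\xi)^3\rceil$, and take the two disjoint arcs of $s'$ with $2R$ cells centered at the new junctions. On each arc, replace the changes of the lengths $Y_a$ caused by regluing by their average. This amounts to replacing $\eta^{s'}$ by $\eta'=\eta^{s'}+\nabla\psi$, where $\psi=O(\xi R^\eps)$ is supported on the arcs. Round $\psi$ to multiples of $1/R$; it then takes at most $e^{O((m\xi)^C)}$ values.

On $\{\Xi\le\xi\}$ each $Y_a$ now changes by $O(\xi\max(r(a),R)^{\eps-1})$. So Lemma~\ref{lem:cost} applies, with a constant multiple of $\xi$, and gives $U^{s'}(\eta')-U^s=\Lambda+O((m\xi)^C)$. In the wiring $s'$, the sequence $\eta'$ corresponds to $\omega+L^{1/2}\psi$. This translation changes the Gaussian exponent by $\langle\bar u^{s'},L\psi\rangle+\frac12\langle\psi,L\psi\rangle$, where $\nabla\bar u^{s'}=\eta^{s'}$. The change is $O((m\xi)^C)$, because $\bar u^{s'}$ varies by $O(\xi r^\eps)$ within distance $r$ of a junction. Integrating for each fixed $\psi$ and summing over $\psi$, we get \eqref{eq:repair}.

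Put $\Lambda_0=\Lambda+\log(\cZ^{s'}/\cZ^s)$ and $\mathcal E=\{\Xi\le\xi_*\}$. Decompose $\mathcal E$ dyadically in $\Xi$. By \eqref{eq:repair} and the moment bounds on $\Xi$, the negative part of $\Lambda_0$ satisfies $\E[\Lambda_0^-;\mathcal E]\lesssim m^C$. The complement of $\mathcal E$ has probability $O(m^C/M)$, so it contributes $O(m^C)$ to $\E|\Lambda|$. Comparing with the bound on $\E\Lambda$, we get $\log(\cZ^{s'}/\cZ^s)\ge-O(m^C)$. The opposite inequality follows by symmetry. Then also $\E[\Lambda_0^+;\mathcal E]\lesssim m^C$.
\end{proof}

\begin{corollary}\label{cor:lln}
As $N\to\infty$ along powers of two, $\Sigma_N(N,w)/N\to0$, uniformly for $v,w$ in bounded sets.
\end{corollary}

\begin{proof}
Fix $\gamma>0$, and let $s$ be the two-ring wiring of the ladder. Take for $m$ a large power of two. By \eqref{eq:cost} and Proposition~\ref{prop:tight}, there is a subset of $\mathcal G$ of probability at least $1-\gamma$ on which $d\Prob^s/d\Prob^{s'}\le c(\gamma)$.

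Let $A_n,A_n'$ be the averages of a stationary sequence over two adjacent blocks of length $n$. Then $\E(A_n-A_n')^2=4(\E A_n^2-\E A_{2n}^2)$, which telescopes along powers of two. Apply this in the ring of $2N$ particles. For every large $j$ we find a power of two $n\in[2^j,2^{2j}]$ such that the arcs $J,J'$ with $n$ particles before and after a junction satisfy
\[
\E_{\Prob^{s'}}(\bS_w(J)-\bS_w(J'))^2\lesssim n^2/j .
\]
Choose $j$ large in terms of $\gamma$ and use \eqref{eq:obs}. Then, in the wiring $s$, we have $|\bS_w(J)-\bS_w(J')|\le\gamma n$ with probability at least $1-2\gamma$. But in $s$ these arcs lie in different rings, so the two variables are independent and identically distributed. Since $\|\bS_w[n]\|_4\lesssim n$, we get $\Var\bS_w[n]\lesssim\gamma^{1/2}n^2$. Dividing longer windows into blocks, we find $\Sigma_N(N,w)\lesssim(\gamma^{1/4}+2^{-j})N+2^{2j}$.
\end{proof}

\section{One ring against two}\label{sec:many}

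Consider a ladder with at most one long cell in each ring, and let $m\le M$. Let $\cZ_{\rm ev}$ and $\cZ_{\rm odd}$ be the normalizing constants for two rings and for one ring. Put
\[
T(t)=\max\Prob^s(U^{s'}-U^s>t),\qquad\Theta=\frac1M\max\Bigl\|\sum_{b\in J}(\tau_b-\bar\tau)\Bigr\|_2 .
\]
The maxima are over both types of wiring, all rungs and all arcs. In the two-ring wiring, the number $\bar\tau$ of Lemma~\ref{lem:virial} is the same for both rings.

\begin{proposition}\label{prop:parity}
For all $t\ge1$ and all integers $K\ge2$,
\begin{equation}\label{eq:parity}
\frac{|\cZ_{\rm ev}-\cZ_{\rm odd}|}{\cZ_{\rm ev}+\cZ_{\rm odd}}\lesssim T(t)+\frac{e^t}K+(mK)^C\bigl(\Theta+M^{-1/2}\bigr).
\end{equation}
\end{proposition}

\begin{proof}
We may assume that $M$ is large and $2e^t\le K\le M^{1/4}$. Choose $K$ rungs, called cuts, at mutual distances at least $\ell=\lfloor M/K\rfloor$. For a set $B$ of cuts, let $U^B$ be the potential after regluing at all cuts in $B$. There are two rings if $|B|$ is even and one if it is odd. Let $\mathbf P$, with expectation $\mathbf E$, be the joint law of $(\omega,\iota,B)$ with density proportional to $e^{-U^B}$. The left side of \eqref{eq:parity} equals $|\mathbf E(-1)^{|B|}|$.

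\emph{Detailed balance.} Write $Bc$ for the symmetric difference of $B$ and $\{c\}$. Put
\[
q_c(B)=\min\bigl(1,e^{U^B-U^{Bc}}\bigr),\qquad Q(B)=\sum_cq_c(B).
\]
The weight $e^{-U^B}q_c(B)$ is invariant under $B\mapsto Bc$. Therefore
\[
\mathbf E\Bigl[(-1)^{|B|}\sum_c\frac{q_c(B)}{\max(Q(B),Q(Bc),1)}\Bigr]=0 .
\]
The inner sum lies in $[0,1]$. If $Q(B)\ge Q_0:=Ke^{-t}/2$, it differs from $1$ by at most $\sum_cq_c(B)(Q(Bc)-Q(B))_+/Q(B)^2$. Markov's inequality gives $\mathbf P(Q<Q_0)\le2T(t)$. Using the invariance once more, we obtain
\begin{equation}\label{eq:flux}
|\mathbf E(-1)^{|B|}|\le2T(t)+\frac1{Q_0}+\sum_{c\ne c'}\mathbf E\bigl[q_c(B)\,(q_{c'}(B)-q_{c'}(Bc))_+\bigr].
\end{equation}
The last integrand is at most $q_c(B)q_{c'}(B)$. It is also at most the absolute value of
\[
I=U^{Bcc'}-U^{Bc}-U^{Bc'}+U^B .
\]

\emph{The mixed difference of $\eta$.} Let $\Delta^c=\eta^{Bc}-\eta^B$ and $\Delta^{cc'}=\eta^{Bcc'}-\eta^{Bc}-\eta^{Bc'}+\eta^B$. Then $\Delta^{cc'}$ is given by \eqref{eq:chi} with $\chi$ replaced by $-2\chi_c\chi_{c'}$. For fixed $a$, the set $\{k:\chi_c\chi_{c'}=1\}$ lies in $\{|k|\ge\ell\}$. It consists of intervals of length at most $M$, boundedly many in each period. So \eqref{eq:kappa} and the second bound in \eqref{eq:omega} give
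\[
\|\Delta^{cc'}_a\|_2\lesssim(mK)^C/M,\qquad\|\nabla\Delta^{cc'}_a\|_2\lesssim(mK)^C/M^2,
\]
the latter away from the two cuts. Since $\sum\Delta_a^{cc'}=0$, summation by parts on the four arcs between these cuts yields
\begin{equation}\label{eq:mixed}
\mathbf E|\langle\tau,\Delta^{cc'}\rangle|\lesssim(mK)^C\Theta .
\end{equation}

Call $B$ \emph{regular} for $(\omega,\iota)$ if all its paths are $M^\eps$-tame, and if for all $a,c,c'$ we have $|\Delta_a^c|\le M^\eps/(1+\operatorname{dist}(a,c))$ and $|\Delta_a^{cc'}|\le K^2M^{\eps-1}$. By Proposition~\ref{prop:rig}, \eqref{eq:Delta} and the first bound in \eqref{eq:omega}, $B$ is irregular with probability $O((mK)^C/M)$. By detailed balance,
\[
\mathbf E[q_c(B);\ Bc\text{ is irregular}]\le\mathbf P(B\text{ is irregular}).
\]
So in \eqref{eq:flux} we may assume that $B$, $Bc$ and $Bc'$ are regular.

\emph{The mixed difference of $U$.} Let $\Gamma$ denote any quantity $O((mK)^CM^{C\eps})$. In view of \eqref{eq:mixed}, it remains to show that in the regular case
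\begin{equation}\label{eq:I}
I=\langle\tau,\Delta^{cc'}\rangle+\Gamma/M .
\end{equation}
Each cell is at distance at least $\ell/2$ from one of the two cuts. Its length in $Bcc'$ is therefore within $O(K^2M^{\eps-1})$ of its length in $Bc$ or in $Bc'$. So the flexible lengths in $Bcc'$ are positive, and its paths are $\Gamma$-tame. By \eqref{eq:rho}, the paths with $D>\ell/10$ contribute $\Gamma/M$ in each of the four wirings.

Now take the paths with $D\le\ell/10$ that start at least as near to $c$ as to $c'$. Regluing at $c'$ does not alter these paths, and changes $\eta$ on them by $\Gamma/M$. Let $\tilde\tau$ and $\tilde\tau^c$ be the gradients in $\eta$ of the sum of $\Phi_{a,D}$ over these paths, in $B$ and in $Bc$. By Taylor's formula, Lemma~\ref{lem:tame} and \eqref{eq:rho}, they contribute to $I$
\[
\langle\tilde\tau^c,\Delta^{c'}+\Delta^{cc'}\rangle-\langle\tilde\tau,\Delta^{c'}\rangle+\Gamma/M .
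\]
Moreover $\sum_b|\tilde\tau_b^c-\tilde\tau_b|=\Gamma$. Indeed, the paths through the rung $c$ contribute $\Gamma\sum_{D\le\ell}(1+D)^{-1}$. The others contribute at most this quantity times $\sum_b|\Delta_b^c|=\Gamma$, by the bound on second derivatives. So the contribution to $I$ is $\langle\tilde\tau,\Delta^{cc'}\rangle+\Gamma/M$.

The remaining short paths are treated in the same way, with $c$ and $c'$ exchanged. The two gradients $\tilde\tau$ add up to $\tau$ with an error $\Gamma/M$ at each cell. This proves \eqref{eq:I}.
\end{proof}

The ratio $\cZ_{\rm odd}/\cZ_{\rm ev}$ is $\exp(f_{2N}(v)-2f_N(v))$ times a constant independent of $v$. We apply the proposition both to $v$ and to $0$. Thus, when the right sides of \eqref{eq:parity} for $v$ and for $0$ are small, their sum bounds $|f_{2N}(v)-2f_N(v)|$ up to a constant factor.

\section{Conclusion of the proof of Theorem~\ref{thm:main}}\label{sec:end}

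The following elementary lemma converts approximate doubling into smoothness.

\begin{lemma}\label{lem:smooth}
Let $F_j$ be logarithms of Laplace transforms of positive measures, finite near $[-2,2]$, and let $g$ be a smooth function. Suppose that $|F_{j+1}-2F_j-g|\le\gamma_j$ on $[-2,2]$, where $2^{-j}\le\gamma_j\to0$. Then $\max_{[-1,1]}F_j''\le2^{j+o(j)}$. If $\sum\gamma_j^{1/3}<\infty$, then $2^{-j}F_j''$ converges uniformly on $[-1,1]$.
\end{lemma}

\begin{proof}
Let $\sigma_j^2$ be the larger of $2^j$ and $\max_{|\lambda|\le2}(2-|\lambda|)^2F_j''(\lambda)$. Fix $|\lambda|<2$ and put $\sigma=2\max(\sigma_j,\sigma_{j+1})/(2-|\lambda|)$. For large $j$, both $F_j''$ and $F_{j+1}''$ are at most $\sigma^2$ within distance $2/\sigma$ of $\lambda$. Hence, under any tilt within $1/\sigma$ of $\lambda$, the underlying variable $S$ satisfies $\E\exp(|S-\E S|/\sigma)\le2e^{1/2}$. So the third derivatives are $O(\sigma^3)$ there. Taking the second difference of $F_{j+1}-2F_j-g$ with step $\gamma_j^{1/3}/\sigma$, we get
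\[
(2-|\lambda|)^2\,|F_{j+1}''(\lambda)-2F_j''(\lambda)|\lesssim\gamma_j^{1/3}\max(\sigma_j,\sigma_{j+1})^2 .
\]
Thus $\sigma_{j+1}^2\le2\sigma_j^2(1+O(\gamma_j^{1/3}))$ for large $j$, and both claims follow.
\end{proof}

\paragraph{Step 1: powers of two, without a rate.}
Let $N$ and $m$ be powers of two. In \eqref{eq:parity} choose first $m$ and then $t$ so that $T(t)$ is small for all large $N$; this is possible by \eqref{eq:cost} and Proposition~\ref{prop:tight}. Next choose $K\gg e^t$. As $N\to\infty$ we have $\Theta\to0$, by Lemma~\ref{lem:virial} and Corollary~\ref{cor:lln}. Hence $f_{2N}-2f_N\to0$ uniformly on bounded sets.

Apply Lemma~\ref{lem:smooth} to $F_j(\lambda)=f_{2^j}(v+\lambda w)$. For large $n=2^j$ we get $F_j''\le n^{6/5}$ on $[-1,1]$, and therefore
\begin{equation}\label{eq:conc}
\Prob_n^v\bigl(|\bS_w-\E\bS_w|>n^{4/5}\bigr)\le2\exp(-n^{2/5}/2).
\end{equation}

\paragraph{Step 2: windows in an arbitrary ring.}
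We claim that, for an absolute constant $\delta\in(0,1/4]$ and all $n,N$,
\begin{equation}\label{eq:window}
\Sigma_N(n,w)\lesssim n^{1-\delta}+(\log N)^{100}.
\end{equation}
By binary decomposition, it suffices to bound $\Var\bS_w[n]$ when $n$ is a power of two and $(\log N)^{100}\le n\le N/8$. Let $m$ be a power of two of order $n^{\delta_1}$, with $\delta_1$ a small absolute constant. Choose the cells so that the window is an arc $J$ without long cells. Split the ring into $J$ and its complement.

Since $\|\Lambda\|_2\lesssim m^Cn^{1/50}$, the event $\mathcal G\cap\{|\Lambda|\le n^{1/10}\}$ has probability $1-O(n^{-\delta_1})$. On it, $d\Prob^s/d\Prob^{s'}\le\exp(O(n^{1/10}))$ by \eqref{eq:cost} and \eqref{eq:crude}. Apply \eqref{eq:conc} to the ring $J$ and use \eqref{eq:obs}. We find that in the original ring $\bS_w[n]$ is within $2n^{4/5}$ of a constant with probability $1-O(n^{-\delta_1})$. Together with $\|\bS_w[n]\|_4\lesssim n$, this proves \eqref{eq:window}.

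\paragraph{Step 3: all $N$, with a rate.}
By Lemma~\ref{lem:virial} and \eqref{eq:window}, for every admissible $m$ and for $|J|\ge(\log N)^{200}$ we have $\|\sum_J(\tau_b-\bar\tau)\|_2\lesssim m^C|J|^{1-\delta}$. Interpolation with \eqref{eq:tau} gives the same bound in $L^p$, with some $\delta_p>0$ in place of $\delta$.

Take $m=\lfloor(\log N)^{\delta_2}\rfloor$, with $\delta_2$ a small absolute constant, and form a ladder with at most one long cell in each ring. Write $\Lambda=\sum(\tau_a-\bar\tau)\Delta_a$. Bound the terms with $r(a)\le(\log N)^{200}$ individually, and sum by parts on each further dyadic range of $r$. By \eqref{eq:Delta},
\[
\|\Lambda\|_p\lesssim m^C(\log\log N)^2\lesssim(\log N)^{1/4}\quad\text{for every }p.
\]
For $t=\sqrt{\log N}$, formula \eqref{eq:cost} now gives $T(t)=O((\log N)^{-A})$ for every $A$. We also have $\Theta\lesssim m^CM^{-\delta}$. Taking for $K$ a small power of $N$ in \eqref{eq:parity}, we arrive at
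\begin{equation}\label{eq:doubling}
f_{2N}(v)-2f_N(v)=O((\log N)^{-A}).
\end{equation}

\paragraph{Step 4: the limit and its smoothness.}
Fix a large power of two $m$. By \eqref{eq:crude}, applied to $v$ and to $0$,
\[
|f_{N_1+N_2}-f_{N_1}-f_{N_2}|\lesssim m^C\log^2(N_1+N_2)
\]
for multiples $N_1,N_2$ of $64m$. By the de Bruijn--Erd\H os form of Fekete's lemma~\cite{dBE}, $f_N/N$ has a limit $\cF(\beta,v)$ along such multiples. For any $N$, summing \eqref{eq:doubling} along $N,2N,4N,\dots$ yields \eqref{eq:main}.

Let $Z_N(\beta)=\Gamma(1+\beta N/2)/\Gamma(1+\beta/2)^N$ be Dyson's partition function of the circular ensemble~\cite{For}. The function
\[
F^{(N)}=f_N(v)+\log Z_N(\beta)-\tfrac12(\beta N+1)\log N
\]
is the logarithm of a Laplace transform along every line in the variables $(\beta,v)$. By Stirling's formula, $F^{(N)}=f_N+Nc(\beta)+\frac12\log(\pi\beta)+O(1/N)$, with $c$ smooth. So Lemma~\ref{lem:smooth} applies along all segments, uniformly, with $F_j=F^{(2^j)}$, $g=-\frac12\log(\pi\beta)$ and $\gamma_j=O(j^{-6})$. By polarization, the Hessians of $2^{-j}F^{(2^j)}$ in $(\beta,\lambda_1,\dots,\lambda_d)$ converge locally uniformly. Hence the limit $\cF+c$ is of class $C^2$. Theorem~\ref{thm:main} is proved.

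\paragraph{Positivity of the variance in Corollary~\ref{cor:main}.}
Choose $t_0>0$ with $w'(t_0)\ne0$. Let $b\ge0$ be a smooth bump function supported in a small neighbourhood of $(r_0+1,t_0,r_0+1)$, and put $b_k=b(y_{k-2},y_{k-1},y_k)$. For the vector field $W=\sum b_k\,\partial/\partial x_k$ we have $W\bS_w=\sum b_kw'(y_{k-1})$.

We first check that $\E b_0$ is bounded below. By Proposition~\ref{prop:rig}, there is $\xi$ such that, for any $n$, with probability at least $1/2$ we have $|u_j-u_0|\le\xi(1+|j|)^{1/4}$ for all $j\notin\{1,\dots,n-1\}+N\Z$. Fix a large $n$, and condition on these particles. On this event, the part of $H$ involving $x_1,\dots,x_{n-1}$ is bounded below, and it is bounded above where their gaps are bounded away from zero. So the required pattern of three gaps has conditional probability bounded below, and $|\E W\bS_w|\gtrsim N$.

Put $\Upsilon=WH-\operatorname{div}W$. Integration by parts gives $\E W\bS_w=\operatorname{Cov}(\bS_w,\Upsilon)$ and $\E\Upsilon^2=\E W\Upsilon$. The last quantity is $O(N)$ by Proposition~\ref{prop:rig}, since $W$ moves only particles separated from their neighbours. By the Cauchy--Schwarz inequality, $\Var\bS_w\gtrsim N$. Hence $\phi''(0)>0$.

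\section{Concluding remarks}

We have proved the existence of two continuous derivatives and no more. It is natural to conjecture that $\cF$ is real analytic, as in van Hove's theorem, and that the error in \eqref{eq:main} is $O(1/N)$. The logarithmic rate comes from estimating the number of inexpensive cuts by Markov's inequality.

Smoothness of $v$ is used in an essential way, because regluing slightly moves every particle. Discontinuous pair functions, such as the indicator of an interval, are not covered, and neither are hard cores. For them one would need a regluing that moves clusters of particles rigidly.

\end{document}
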